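\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\med}{med}

\title{\textbf{The Threshold for Boosting in Linear Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask when a controller that tracks its target only part of the time can be boosted into one that tracks it almost always. We determine the critical error rate of the weak controller for every stabilizable linear system. It is zero if the system has a zero outside the unit circle. Otherwise it is half of a fractional minimum distance of the system, and every rational number in $(0,1/2]$ occurs. Below the threshold, a vote among $N$ weak controllers reduces the error rate exponentially in $N$, at a constant-factor loss in tolerance. Above it, there are environments with a weak controller and no strong one. We also show that any $N$ controllers of any linear system can be combined causally into one whose cost, in any given norm, is at most a universal constant times their median cost.
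\end{abstract}

\section{Introduction}

The founding theorem of boosting says that a classifier which is right slightly more than half of the time, under every weighting of the data, can be turned into one that is almost always right \cite{schapire,freund}. It comes with an algorithm, the majority vote, and with a sharp threshold, error rate $1/2$. The theory has since been extended to online learning \cite{bkl}, to real and vector-valued prediction \cite{kegl,qian}, and to cost-sensitive losses, where the threshold is the value of a game \cite{dice}.

Agarwal, Brukhim, Hazan and Lu \cite{abhl} asked for a theory of this kind for controllers. The obstacle is the state, which makes even the meaning of a vote unclear. Take the integrator $x_{t+1}=x_t+u_t$, started at its target $0$, and three controllers that play
\[
(-1,1,0,0,\dots),\qquad (0,1,-1,0,\dots),\qquad (0,0,0,0,\dots).
\]
At every time at least two of them are on target. Their median action is $(0,1,0,0,\dots)$, which leaves the target and never returns.

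In this paper we determine, for every stabilizable linear system, how accurate a weak controller must be in order to be boosted. We give a vote that succeeds at every error rate below this threshold, and show that nothing succeeds above it.

\paragraph{The notion of boosting.}
The algorithms of \cite{abhl} start from controllers that already have low regret against a class $\Pi$ for linear or quadratic losses. They average these controllers, assume that the averages have bounded memory, and compete at best with $\mathrm{conv}(\Pi)$. Later work allows multiplicatively weak learners, either without a state \cite{hs} or in Markov decision processes under coverage and completeness assumptions \cite{bhs}. Recent aggregation methods attain optimal regret against finitely many controllers \cite{xu,nakamura}. A regret bound says little when every policy in $\mathrm{conv}(\Pi)$ misses the target on a constant fraction of the rounds. We seek the classical conclusion, an error rate close to zero, which is possible even then (Section~\ref{sec:class}).

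\paragraph{Postponing a mistake.}
A classifier that guesses wrong errs at once. A controller that guesses wrong may be able to choose \emph{when} to err. If it chooses at random, no weighting of the rounds can locate the mistake. Let $\kappa$ be the smallest per-round probability to which an unavoidable mistake can be diluted in this way. Blind guessing then has error rate $\kappa/2$. Our main theorem says that every smaller rate can be boosted, provided that the system has no zero outside the unit circle. A system with such a zero, for example $e_t=u_t-2u_{t-1}-r_t$, can hide a small mistake for a long time in a growing input, and its threshold is $0$.

Zeros are known to limit the accuracy of optimal regulators \cite{ks} and to permit undetectable attacks \cite{pdb}. Decoding up to half a minimum distance is familiar from coding theory and secure state estimation \cite{ftd}, and we factor the system as Forney factors a convolutional encoder \cite{forney}. Our decoder differs in that it must answer before the mistakes it corrects have occurred.

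\paragraph{Dynamics without bounded memory.}
Our main algorithm needs no stability or memory assumption on the weak controllers. Our second algorithm needs none on the system either. It is a causal median of controllers, and it shows that every error rate below $1/2$ can be boosted on every linear system when weak controllers are graded on whole runs.

Section~\ref{sec:setup} gives the setup and Section~\ref{sec:results} states the results. The main theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:cases} computes the threshold in examples.

\section{Background and Setup}\label{sec:setup}

\subsection{Non-stochastic Control}

We use the non-stochastic model of \cite{abhks} with side information. The system is known:
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad e_t=Cx_t+Du_t-r_t,\qquad x_1=0\in\R^n .
\end{equation}
In round $t\in[T]$ the controller sees side information $o_t$, plays $u_t$, and then sees the disturbance $w_t$ and the target $r_t$. The \emph{environment} $(o_t,w_t,r_t)_{t\le T}$ is arbitrary but fixed in advance. Except in Section~\ref{sec:median}, we assume that $(A,B)$ is stabilizable and that the input has some effect on the error $e$.

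Vectors carry the maximum norm. An \emph{$\eps$-mistake} is a round with $\|e_t\|>\eps$. For strongly convex and smooth costs of the output with minimizers $r_t$, this corresponds to an excess cost of order at least $\eps^2$. The \emph{effort} of a run is $\max_t\|(x_t,u_t)\|$. The next definition plays the role of realizability.

\begin{definition}[Feasibility]
For $0<\eps\le M$, an environment is \textbf{$(\eps,M)$-feasible} if $\|w_t\|\le M$ for all $t$ and some input sequence, chosen in hindsight, has effort at most $M$ and makes no $\eps$-mistake.
\end{definition}

\paragraph{The threshold.}
A number $\lambda\in\mathbb C$ is a \emph{zero} of the system if the rank of
$\left(\begin{smallmatrix}A-\lambda I&B\\ C&D\end{smallmatrix}\right)$
is smaller than its rank at a generic $\lambda$. The system is \emph{weakly minimum phase} if it has no zero with $|\lambda|>1$.

\begin{definition}[Fractional Distance and Threshold]\label{def:kappa}
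Set $w=r=0$. An input prefix $u_1,\dots,u_\tau$ is \textbf{doomed} if $e_t=0$ for all $t<\tau$, but no infinite continuation has $e_t=0$ for all $t$. Let
\[
\kappa_L=\min\ \max_{\tau\le t\le\tau+L}\Pr[e_t\ne0],\qquad \kappa=\sup_L\kappa_L,
\]
where the minimum is over doomed prefixes of any length and distributions on their continuations. The \textbf{threshold} of the system is
\[
\delta^\star=\begin{cases}\kappa/2&\text{if the system is weakly minimum phase},\\ 0&\text{otherwise}.\end{cases}
\]
\end{definition}

A continuation matters only through its set of errors in $[\tau,\tau+L]$, so the minimum is attained by a finitely supported distribution. Clearly $\kappa_L$ is non-decreasing in $L$. Moreover,
\begin{equation}\label{eq:soon}
\text{every continuation of a doomed prefix has $e_t\neq0$ for some $t\in[\tau,\tau+n]$.}
\end{equation}
Indeed, let $X_j$ be the subspace of states from which the error can be held at zero for $j$ rounds. These subspaces decrease and each determines the next, so $X_n=X_{n+1}$. Hence from $X_n$ the error can be held at zero forever. If \eqref{eq:soon} failed, we would have $e_\tau=0$ and $x_{\tau+1}\in X_n$, and the prefix would not be doomed. In particular, $1/(n+1)\le\kappa\le1$.

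\paragraph{Reduction to polynomials.}
Let $q$ denote the unit delay. Sequences vanish at times $t\le0$ unless stated otherwise. For a series $X=\sum_jX_jq^j$, write $\|X\|_1=\sum_j\|X_j\|$.

Choose $K$ so that $A+BK$ is stable and is nilpotent on the reachable subspace, and write $u_t=Kx_t+v_t$. Then
\[
e=Pv-d,\qquad P(q)=D+\sum_{j=1}^n(C+DK)(A+BK)^{j-1}Bq^j .
\]
Here $d_t$ depends only on the environment and is known after round $t$. If $w=0$ then $d=r$. When $\|w_t\|\le M$, the effort is $O(M)$ if and only if $\max_t\|v_t\|=O(M)$. By a Schur complement, a number $\lambda$ with $|\lambda|>1$ is a zero exactly when $P(1/\lambda)$ has rank below the generic rank $\rho\ge1$ of $P$.

The Smith normal form \cite{kailath} gives $P=U\diag(f_1,\dots,f_\rho)V$. The $f_j$ are nonzero real polynomials, $U$ is a polynomial matrix with a polynomial left inverse $U^+$, and $V$ is a polynomial matrix with a polynomial right inverse $V^+$. Factor $f_j=q^{k_j}b_ja_j$, where $b_j$ is monic with all roots in $0<|q|<1$, and $a_j$ has all roots in $|q|\ge1$. The system is weakly minimum phase if and only if every $b_j$ equals $1$. Set
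\[
a=\diag(a_j),\qquad \Lambda=aV,\qquad Q=U\diag(q^{k_j}b_j),\qquad s=\Lambda v .
\]
We call $s$ the \emph{effective input}, since $e=Qs-d$.

The formal power series $V^+a^{-1}$ is a causal right inverse of $\Lambda$. So every effective prefix is realized by an input prefix, and every continuation of the former is realized by a continuation of the latter. Also, $Q$ is injective on sequences. Consequently,
\begin{equation}\label{eq:doomed}
\text{a prefix is doomed}\iff (s_1,\dots,s_\tau)\ne0\ \text{ and }\ (Qs)_t=0\text{ for all }t<\tau .
\end{equation}

\subsection{Online Boosting}\label{sec:bbm}

We adapt the importance-weighted weak learner of \cite{bkl}. After round $t$, the controller also receives a weight $p_t\in[0,1]$.

\begin{definition}[Weak Controller]
A randomized controller is \textbf{$(\delta,\eps,S)$-weak} on an environment if, for every fixed $p\in[0,1]^T$,
\[
\E\sum_{t=1}^Tp_t\mathbf 1[\|e_t\|>\eps]\le\delta\sum_{t=1}^Tp_t+S .
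\]
\end{definition}

Unlike \cite{bkl}, we do not let the weights adapt to the controller's own actions. When $D=0$, adaptive weights could select exactly the rounds on which a mistake is already certain, so a weak controller would have to be strong to begin with.

The booster runs $N$ independent copies of the weak controller, each on its own simulation of \eqref{eq:sys}. Fix $\theta>\delta$, and call a round \emph{crowded} if more than $\theta N$ copies make an $\eps$-mistake in it. Let $m_t^i$ count the mistakes of copies $1,\dots,i$ in round $t$. We use the boost-by-majority weights
\begin{equation}\label{eq:weights}
p_t^i=\Phi_i(m_t^{i-1}+1)-\Phi_i(m_t^{i-1}),\qquad \Phi_i(m)=\Pr[m+\mathrm{Bin}(N-i,\delta)>\theta N].
\end{equation}

\begin{lemma}[After \cite{freund,bkl}]\label{lem:bbm}
The expected number of crowded rounds is at most $e^{-2(\theta-\delta)^2N}T+NS$.
\end{lemma}
\begin{proof}
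Since $\Phi_{i-1}(m)=(1-\delta)\Phi_i(m)+\delta\Phi_i(m+1)$, we have
\[
\Phi_i(m_t^i)-\Phi_{i-1}(m_t^{i-1})=p_t^i\,(m_t^i-m_t^{i-1}-\delta).
\]
The weights $p^i$ are fixed once the randomness of copies $1,\dots,i-1$ is fixed. So the sum of the right side over $t$ has expectation at most $S$. Now sum over $i$. The term $\Phi_N(m_t^N)$ is the indicator of a crowded round, and Hoeffding's inequality bounds $\Phi_0(0)$.
\end{proof}

In classification this lemma completes the argument. In control, we still have to turn a majority that changes from round to round into a single trajectory.

\section{Algorithms and Main Results}\label{sec:results}

We give two algorithms. The first uses weak controllers that are graded round by round, and the second uses weak controllers that are graded on whole runs. Table~\ref{tab} summarizes the results.

\begin{table}[t]\centering
\begin{tabular}{|c|c|c|c|}\hline
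Grading & System & Weak error & Outcome\\ \hline
rounds & weakly minimum phase & $\delta=\kappa/2-\gamma$ & rate $O(e^{-\gamma^2N/2})$, tolerance $O(\eps)$\\ \hline
rounds & weakly minimum phase & $\delta>\kappa/2$ & boosting is impossible\\ \hline
rounds & a zero with $|\lambda|>1$ & small $\delta>0$ & tolerance stalls at $e^{-\Theta(1/\delta)}M$\\ \hline
runs & any linear system & $\delta=1/2-\gamma$ & rate $e^{-2\gamma^2N}$, cost factor $29$\\ \hline
\end{tabular}
\caption{\textbf{What $N$ weak controllers achieve.} Rates are long-run fractions of failures when $S=o(T)$.}\label{tab}
\end{table}

\subsection{\textit{VoteBoost}: Boosting up to the Threshold}

Suppose that $0\le\delta<\delta^\star$, so that the system is weakly minimum phase. Put $\gamma=\delta^\star-\delta$, $\theta=\delta+\gamma/2$ and $k=\max_jk_j$. Fix $L\ge k$ with $\kappa_L>2\theta$.

A star marks the hindsight trajectory given by feasibility. Its effective input satisfies $\|s_t^*\|\le M_1:=\|\Lambda\|_1(1+\|K\|)M$. The algorithm estimates $s^*$ in two ways.

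\paragraph{Old values.}
The polynomial matrix $Q^+=\diag(q^{k-k_j})U^+$ satisfies $Q^+Q=q^kI$. Hence $\tilde s_t=(Q^+d)_{t+k}$, which is available after round $t+k$, satisfies
\begin{equation}\label{eq:hind}
\|\tilde s_t-s_t^*\|\le\eps_0:=\|Q^+\|_1\,\eps\qquad(1\le t\le T-k).
\end{equation}

\paragraph{Recent values.}
In round $t$, a \emph{candidate} is a prefix $\sigma=(\sigma_1,\dots,\sigma_t)$ with $\sigma_\tau=\tilde s_\tau$ for $\tau<t-k$. For a prefix $\xi$ of length $t$ and a set $I\subseteq\{0,\dots,L\}$, define the seminorm
\[
|\xi|_I=\min_{\text{continuations of }\xi}\ \max_{j\in\{0,\dots,L\}\setminus I}\|(Q\xi)_{t+j}\| .
\]
Let $s^i$ be the effective input of copy $i$, and let $\eps_1=2\eps+\|Q\|_1\eps_0$. A candidate is \emph{plausible} if
\begin{enumerate}
\item[(i)] $\|(Q\sigma)_\tau-d_\tau\|\le\eps_1$ for $t-k\le\tau<t$, and
\item[(ii)] there is a random pair $(i,I)$, with $i$ uniform on $[N]$, such that $|s^i-\sigma|_I\le\eps_1$ always holds and $\Pr[j\in I]\le\theta$ for every $j$.
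\end{enumerate}
Condition (ii) says that, if $\sigma$ were the truth, the copies could still schedule their coming mistakes, possibly at random, without overloading any round.

\begin{algorithm}[t]
\caption{VoteBoost}\label{alg1}
\begin{algorithmic}[1]
\STATE Start $N$ copies of the weak controller. Let $F=\sum_jF_jq^j$ be the filter of Lemma~\ref{lem:act}.
\FOR{$t=1,\dots,T$}
\STATE Pass $o_t$ to the copies and compute their effective inputs $s_t^i$.
\STATE Find a plausible $\sigma$. Let $\hat s_t$ be $\sigma_t$ with entries clipped to $[-M_1,M_1]$, or $0$ if there is none.
\STATE Set $z_t=\sum_{j\le k}F_j\hat s_{t-j}+\sum_{j>k}F_j\tilde s_{t-j}$ and play $u_t=Kx_t+(V^+z)_t$.
\STATE Observe $w_t,r_t$. If $t>k$, compute $\tilde s_{t-k}$.
\STATE Pass $w_t$, $r_t$ and the weight $p_t^i$ of \eqref{eq:weights} to each copy $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a fixed system and $\delta$, a round takes time polynomial in $N$. The free part of $\sigma$ has fixed dimension, and each inequality in (i) and (ii) defines a polyhedron with $O(1)$ facets. It suffices to list the faces of the resulting arrangement of $O(N)$ hyperplanes, and to test (ii) on each face by a linear program.

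\begin{theorem}\label{thm:main}
Let $\delta^\star$ be the threshold of the system \eqref{eq:sys}.
\begin{enumerate}
\item[(a)] Let $0\le\delta<\delta^\star$ and $\gamma=\delta^\star-\delta$. There is a constant $\Gamma$, depending only on the system and $\delta$, with the following property. On every $(\eps,M)$-feasible environment, given $N$ copies of a $(\delta,\eps,S)$-weak controller, Algorithm~\ref{alg1} has effort at most $\Gamma M$ and
\[
\E\,\#\{t:\|e_t\|>\Gamma\eps\}\le\Gamma\big(e^{-\gamma^2N/2}\,T+NS+1\big).
\]
\item[(b)] Let $\delta^\star<\delta\le1$. There is $\Delta>0$ such that, for every $\eps\in(0,1]$ and every $T$, some distribution on $(\eps,1)$-feasible environments has the following two properties. One controller of effort at most $1$ is $(\delta,0,0)$-weak on all of these environments. Every controller whose effort is always at most $M'$ satisfies
\[
\E\,\#\{t:\|e_t\|>\Delta\}\ge cT-c' .
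\]
Here $\Delta$ depends only on the system and $\delta$, the constant $c>0$ depends also on $M'$, and $c'$ depends also on $M'$ and $\eps$.
\end{enumerate}
\end{theorem}

Part (b) applies to all causal controllers, whether or not they are built by boosting. Part (a) reaches a long-run error rate $\eta$ with $N=O(\gamma^{-2}\log(\Gamma/\eta))$ copies. The next statement shows that, for small $\gamma$ and $\eta$, this is optimal up to a factor depending on the system. Call a booster \emph{black-box} if it runs $N$ independent copies on the environment, chooses their weights and sees their actions, but does not see $o_t$.

\begin{proposition}\label{prop:N}
Let $\delta=\kappa/2-\gamma$ with $0<\gamma\le\kappa/8$. There are $\Delta,R>0$ with the following property. For every $T$ there are a distribution on environments that are $(\eps,1)$-feasible for all $\eps\in(0,1]$, and a $(\delta,0,0)$-weak controller for them, with which every black-box booster makes at least $\frac14\lfloor T/R\rfloor e^{-11\gamma^2N/\kappa^2}$ $\Delta$-mistakes in expectation.
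\end{proposition}

When $\delta^\star=0$, voting still helps, and we can say how much.

\begin{theorem}\label{thm:floor}
Suppose that the system has a zero with $|\lambda|>1$. There are $c_1,c_2,\delta_0>0$, depending only on the system, such that the following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] On every $(\eps,M)$-feasible environment, given $N$ copies of a $(\delta,\eps,S)$-weak controller of effort at most $M$, a variant of Algorithm~\ref{alg1} has effort at most $\Gamma M$ and
\[
\E\,\#\{t:\|e_t\|>\Gamma\eps+e^{-c_1/\delta}M\}\le\Gamma\big(e^{-2\delta^2N}T+NS+1\big),
\]
where $\Gamma$ depends only on the system and $\delta$.
\item[(b)] Theorem~\ref{thm:main}(b) holds with $\Delta=e^{-c_2/\delta}$.
\end{enumerate}
\end{theorem}

\subsection{\textit{CausalMedian}: Boosting Whole Runs}\label{sec:median}

Now allow any linear system, possibly time-varying and not stabilizable. Measure a run by a known seminorm of its entire error sequence,
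\[
J(u)=\|Gu-y\|,\qquad u=(u_1,\dots,u_T).
\]
The linear map $G$ is known, and $y$ collects the unknown effect of the environment. Examples are the peak error and the square root of the usual quadratic cost. Write $\med$ for the $(\lfloor N/2\rfloor+1)$-th smallest of $N$ numbers, and define the seminorms
\begin{equation}\label{eq:quot}
|\xi|_t=\min\{\|G\xi'\|:\ \xi'_\tau=\xi_\tau\text{ for all }\tau\le t\}.
\end{equation}

Algorithm~\ref{alg2} discards outliers using the majority radius of Nemirovski and Yudin \cite{ny}. It follows the average of the remaining controllers and makes a correction whenever that average changes, as in counterfactual tracking \cite{xu}. Outliers are measured in the same seminorm \eqref{eq:quot} that prices the corrections. This removes all dependence on the system from the bound.

\begin{algorithm}[t]
\caption{CausalMedian}\label{alg2}
\begin{algorithmic}[1]
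\STATE Set $R_0=0$ and $\mathcal C_0=[N]$. Let $\mu^t$ denote the average of the sequences $u^i$ over $i\in\mathcal C_t$.
\FOR{$t=1,\dots,T$}
\STATE Receive the actions $u^1_t,\dots,u^N_t$ of the simulated controllers.
\STATE Set $\varrho_t^i=\med_j|u^i-u^j|_t$ and $\bar\varrho_t=\med_i\varrho_t^i$.
\STATE Set $R_t=R_{t-1}$ if $\bar\varrho_t\le R_{t-1}$, and $R_t=2\bar\varrho_t$ otherwise. Set $\mathcal C_t=\{i:\varrho_t^i\le R_t\}$.
\STATE Let $\xi^t$ attain the minimum that defines $|\mu^{t-1}-\mu^t|_{t-1}$.
\STATE Play $u_t=\mu^t_t+\sum_{\tau\le t}\xi^\tau_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:median}
For every $G$, every seminorm, all sequences $u^1,\dots,u^N$ and every $y$, Algorithm~\ref{alg2} satisfies
\[
J(u)\le29\,\med_iJ(u^i).
\]
\end{theorem}

This gives boosting over episodes. Suppose that each episode has a benchmark, revealed at its end, and that a run fails if its cost exceeds the benchmark. Suppose that the weak controller has weighted failure rate $1/2-\gamma$ with excess $S$. Apply Lemma~\ref{lem:bbm} to episodes, with $\theta=1/2$ and $N$ odd. Out of $n_0$ episodes, the boosted cost exceeds $29$ times the benchmark in at most $e^{-2\gamma^2N}n_0+NS$, in expectation. The failed weak runs may be arbitrarily expensive.

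Theorem~\ref{thm:main} is proved next. The other three statements are proved in the Appendix.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The letter $c$ denotes positive constants that may change from line to line. They depend only on the system unless we say otherwise. Call round $t$ \emph{calm} if $[t-L,t+L]$ lies in $[1,T]$ and contains no crowded round.

\subsection{The Vote Is Accurate}

\begin{lemma}\label{lem:vote}
There is $c\ge1$, depending only on the system and $\delta$, such that $\eps'=c\eps$ satisfies
\begin{equation}\label{eq:est}
\|\tilde s_t-s_t^*\|\le\eps'\ \text{ for all }t\le T-k,\qquad \|\hat s_t-s_t^*\|\le\eps'\ \text{ for all calm }t.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:hind}. Let $t$ be calm. Let $\sigma^*$ be the sequence that equals $\tilde s$ before time $t-k$ and $s^*$ from then on. By \eqref{eq:hind}, every entry of $Q(\sigma^*-s^*)$ has norm at most $\|Q\|_1\eps_0$. So the prefix of $\sigma^*$ satisfies (i).

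For (ii), let $I^*$ be the set of $j\in\{0,\dots,L\}$ such that copy $i$ makes an $\eps$-mistake in round $t+j$. Since $t$ is calm, $\Pr[j\in I^*]\le\theta$ for uniform $i$. We have $Q(s^i-s^*)=e^i-e^*$, which has norm at most $2\eps$ in each round $t+j$ with $j\notin I^*$. The actual continuation of $s^i-\sigma^*$ therefore shows that $|s^i-\sigma^*|_{I^*}\le\eps_1$. Thus a plausible candidate exists.

Let $\sigma$ be any plausible candidate, with witness $(i,I)$, and let $\xi=\sigma-\sigma^*$. This prefix is supported on $[t-k,t]$, so we regard it as a vector in $\R^{\rho(k+1)}$. Using the same $i$ in both witnesses, the triangle inequality gives
\[
\max_{\tau<t}\|(Q\xi)_\tau\|\le2\eps_1,\qquad |\xi|_{I\cup I^*}\le2\eps_1,\qquad \Pr[j\in I\cup I^*]\le2\theta\ \text{ for all }j .
\]

Call a family $\mathcal I$ of subsets of $\{0,\dots,L\}$ \emph{thin} if it supports a random set that contains each $j$ with probability at most $2\theta$. We claim that for every thin family the seminorm
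\[
\nu_{\mathcal I}(\zeta)=\max_{\tau<t}\|(Q\zeta)_\tau\|+\max_{I'\in\mathcal I}|\zeta|_{I'}
\]
is a norm on $\R^{\rho(k+1)}$. Suppose that $\zeta\ne0$ and $\nu_{\mathcal I}(\zeta)=0$. By \eqref{eq:doomed}, $\zeta$ comes from a doomed prefix. For each $I'\in\mathcal I$, it has a continuation whose errors in $[t,t+L]$ all lie in $t+I'$. Drawing $I'$ at random gives $\kappa_L\le2\theta$, contrary to the choice of $L$.

There are finitely many thin families, and by time invariance their norms do not depend on $t$. So a single constant $c$ satisfies $\|\zeta\|\le c\,\nu_{\mathcal I}(\zeta)$ for all of them. The support of $I\cup I^*$ is thin, and hence $\|\sigma_t-s_t^*\|\le\|\xi\|\le4c\eps_1$. Clipping does not increase this error.
\end{proof}

\subsection{Acting on the Vote}

To realize an effective input we must invert $a$. Its roots may lie on the unit circle, with any multiplicity, so we need a regularized inverse.

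\begin{lemma}\label{lem:filter}
For every $\eta\in(0,1]$ there is a real diagonal matrix $F$ of rational power series, of degree bounded independently of $\eta$, such that
\[
\|aF\|_1\le c,\qquad \|F\|_1\le c/\eta,\qquad \|a(I-aF)\|_1\le c\eta,\qquad \|F_j\|\le c(j+1)^c .
\]
\end{lemma}
\begin{proof}
It suffices to treat a scalar $a$. Write $a=a_0\prod_l\psi_l^{m_l}$, where $\psi_l=1-\omega_lq$ for distinct $\omega_l$ of modulus one, and $a_0$ has no root in $|q|\le1$. Then $\|1/a_0\|_1<\infty$. Put
\[
h_l=\eta^{1/m_l},\qquad H_l=\frac{h_l}{\psi_l+h_l},\qquad E_l=(1-H_l^{m_l})^{m_l},\qquad E=\prod_lE_l,\qquad F=\frac Ea .
\]
The series $F$ is real because conjugate roots have equal multiplicities. A geometric series gives $\|H_l\|_1=1$. So $\|E_l\|_1\le c$, and the first bound follows.

As polynomials in $H_l$, the factor $E_l$ is divisible by $(1-H_l)^{m_l}$, and $1-E_l$ is divisible by $H_l^{m_l}$. The identity $\psi_lH_l=h_l(1-H_l)$ therefore gives
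\[
\|E_l/\psi_l^{m_l}\|_1\le c/\eta,\qquad \|\psi_l^{m_l}(1-E_l)\|_1\le c\eta .
\]
By partial fractions, $1/\prod_l\psi_l^{m_l}=\sum_lg_l/\psi_l^{m_l}$ for fixed polynomials $g_l$. This gives the second bound, which is immediate if there are no roots on the circle. The third follows from $1-E=\sum_l(1-E_l)\prod_{l'<l}E_{l'}$. The fourth holds because $\|E\|_1\le c$ and the coefficients of $1/a$ grow at most polynomially.
\end{proof}

This filter may have a very long memory. However, line 5 of Algorithm~\ref{alg1} replaces each vote by its hindsight value after $k+1$ rounds, so a wrong vote is soon forgotten completely.

\begin{lemma}\label{lem:act}
Suppose that \eqref{eq:est} holds for some delay $k$ and some $\eps'\ge\eps$, and that $\|\hat s_t\|\le M_1$ for all $t$. Let $F$ be given by Lemma~\ref{lem:filter} with $\eta=\min\{1,\eps'/M\}$. Then line 5 of Algorithm~\ref{alg1} has effort at most $c(k+1)^c(M+\eps')$. Moreover, $\|e_t\|\le c(k+1)^c\eps'$ whenever all rounds in $[t-k-\deg(Qa),\,t]$ are calm.
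\end{lemma}
\begin{proof}
For the analysis, set $\tilde s_t=s^*_t$ for $T-k<t\le T$. The algorithm never uses these values. Let $F_{\le k}=\sum_{j\le k}F_jq^j$, so that $\|F_{\le k}\|_1\le c(k+1)^c$. Write $s^*=az^*$, where $z^*=Vv^*$ is bounded by $cM$. Diagonal matrices commute, so
\[
z=F\tilde s+F_{\le k}(\hat s-\tilde s)=aFz^*+F(\tilde s-s^*)+F_{\le k}(\hat s-\tilde s).
\]
The three terms on the right are bounded by $cM$, by $c\eps'/\eta\le c(M+\eps')$, and by $c(k+1)^c(M+\eps')$. This bounds $v=V^+z$, and hence the effort.

The effective input of the algorithm is $\Lambda V^+z=az$. Therefore
\[
e-e^*=Q(az-s^*)=-Qa(I-aF)z^*+QaF(\tilde s-s^*)+QaF_{\le k}(\hat s-\tilde s).
\]
The first two terms are bounded by $c\eta M\le c\eps'$ and by $c\eps'$. At time $t$, the third term involves $\hat s-\tilde s$ only on $[t-k-\deg(Qa),t]$, and $\|\hat s_\tau-\tilde s_\tau\|\le2\eps'$ on calm rounds. Finally, $\|e^*_t\|\le\eps\le\eps'$.
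\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $Y$ rounds are crowded, then at most $(2L+1)(Y+1)$ rounds are not calm. By Lemmas~\ref{lem:vote} and~\ref{lem:act}, for a suitable $\Gamma$ the effort is at most $\Gamma M$ and there are at most $\Gamma(Y+1)$ rounds with $\|e_t\|>\Gamma\eps$. Lemma~\ref{lem:bbm} with $\theta-\delta=\gamma/2$ bounds $\E Y$.
\end{proof}

\subsection{Impossibility above $\kappa/2$}\label{sec:lowA}

Both lower bounds take $w=0$, so that $d=r$. We first prove part (b) for $\delta>\kappa/2$. Choose $L\ge1$ with $\kappa+n/L\le2\delta$.

Take a doomed prefix of length $\tau$, written in the variable $v$, and a finitely supported random continuation that attain $\kappa_L$. Let $\xi^\circ$ be the prefix followed by zeros. Let $\tilde\xi$ be the random continuation with all inputs from time $\tau+\ell$ onward set to zero, where $\ell$ is independent and uniform on $[L]$. Since $\deg P\le n$, this truncation can create new errors only in the $n$ rounds starting at $\tau+\ell$. Hence
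\begin{equation}\label{eq:spread}
\Pr[(P\tilde\xi)_t\ne0]\le\kappa+n/L\qquad\text{for all }t .
\end{equation}

\paragraph{The environment.}
Divide time into blocks of length $R=\tau+L+n$, and count rounds within each block. In each complete block draw an independent fair bit $\beta\in\{0,1\}$ and set $r=\beta P\xi^\circ$. This target vanishes before round $\tau$. The side information reveals $\beta$ in round $\tau+1$ and is empty otherwise. In leftover rounds $r=0$. The input $\beta\xi^\circ$ makes no error.

\paragraph{The weak controller.}
In each block it draws a fair guess $\hat\beta$ and an independent copy of $\tilde\xi$, and plays
\[
v=\beta\xi^\circ+(\hat\beta-\beta)\tilde\xi .
\]
Through round $\tau$ this equals $\hat\beta\xi^\circ$, so the controller is causal. Its error is $(\hat\beta-\beta)P\tilde\xi$, which is supported in the block. By \eqref{eq:spread}, it errs in any given round with probability at most $(\kappa+n/L)/2\le\delta$. So it is $(\delta,0,0)$-weak. We scale the prefix and its continuations so that this controller and the hindsight input both have effort at most $1$.

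\paragraph{No controller is strong.}
Fix a controller, its randomness, and the bits of all blocks but one. In the remaining block, let $v^\beta$ and $e^\beta$ be the inputs and errors when the bit is $\beta$. The two input sequences agree through round $\tau$. Therefore
\[
e^0-e^1=P(\xi^\circ+v^0-v^1)
\]
is the error of a continuation of the doomed prefix. The errors of all continuations, restricted to $[\tau,\tau+n]$, form an affine subspace. By \eqref{eq:soon} it misses the origin, so its distance from the origin exceeds $2\Delta$ for some $\Delta>0$. One of the two runs thus makes a $\Delta$-mistake in the block. The expected number of $\Delta$-mistakes is at least $\frac12\lfloor T/R\rfloor$.

\subsection{Impossibility with an Unstable Zero}\label{sec:lowB}

It remains to prove part (b) for every $\delta\in(0,1]$ when some $b=b_j$ has a root $q_0$, where $0<|q_0|<1$. Put $g=q^{k_j}a_j$, so that $g(q_0)\ne0$. Let $U_j$ and $V_j^+$ be the $j$-th columns of $U$ and $V^+$. Let $\phi$ and $\chi$ be the $j$-th rows of $U^+$ and $V$. Then
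\[
PV_j^+=U_jgb,\qquad \phi P=gb\chi,\qquad \phi U_j=1 .
\]
Set $h=\deg(U_jgb)$, $L=\lceil h/\delta\rceil$ and $R=L+h$.

\paragraph{The environment.}
Let $\zeta$ be a scalar sequence with independent uniform values $\pm\Delta_0$ at the times $t_0,t_0+R,t_0+2R,\dots$ up to $T$, and zeros elsewhere. Set $o_t=\zeta_t$ and $r=U_jg\zeta$. An input $v=V_j^+z$ then has error $U_jg(bz-\zeta)$.

All roots of $b$ lie inside the unit circle. So $1/b$ has an expansion in powers of $q^{-1}$ whose coefficients decay geometrically, say at rate $\mu<1$. This gives a two-sided sequence $z^*$ with $bz^*=\zeta$ and $|z^*_t|\le c\Delta_0\min\{1,\mu^{t_0-t}\}$. Setting $z^*_t=0$ for $t\le0$ produces errors of at most $c\Delta_0\mu^{t_0}$. Hence the environment is $(\eps,1)$-feasible when $\Delta_0$ is below a small constant and $t_0$ is large enough in terms of $\eps$.

\paragraph{The weak controller.}
For each impulse it draws $\ell$ uniformly from $[L]$. It lets $z$ respond to that impulse with the first $\ell$ coefficients of the expansion of $1/b$ in powers of $q$. The resulting error is confined to the $h$ rounds that start $\ell$ rounds after the impulse. Different impulses cannot cause errors in the same round. So each round has an error with probability at most $h/L\le\delta$.

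The coefficients of $1/b$ grow at most exponentially. We may therefore take $\Delta_0=e^{-cL}$, with $c$ large, and keep the effort at most $1$.

\paragraph{No controller is strong.}
Fix a controller of effort at most $M'$, its randomness, and all signs except the one at time $t$. Let $v',e',\zeta'$ be the differences between the two runs. They vanish before time $t$, and $\zeta'$ is a single impulse of size $2\Delta_0$. We have
\[
\phi e'=gb\,(\chi v')-g\zeta' .
\]
Take $H>\deg g$ with $t+H\le T$. Multiply the entry at time $t+i$ by $q_0^i$ and sum over $0\le i<H$. Since $b(q_0)=0$ and $\chi v'$ is bounded by $cM'$, the first term leaves only boundary contributions:
\[
\Big|\sum_{i=0}^{H-1}q_0^i(\phi e')_{t+i}+2\Delta_0g(q_0)\Big|\le cM'|q_0|^H .
\]
Choose $H$ so that the right side is at most $\Delta_0|g(q_0)|$. Then
\[
\max_{0\le i<H}\|e'_{t+i}\|\ge\frac{(1-|q_0|)\,|g(q_0)|}{\|\phi\|_1}\,\Delta_0=:3\Delta .
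\]
Thus the window $[t,t+H)$ contains a $\Delta$-mistake with probability at least $1/2$. Each round lies in at most $\lceil H/R\rceil$ windows. The expected number of $\Delta$-mistakes is therefore at least $(T-t_0-H)/(2(H+R))$. None of $\Delta,H,R$ depends on $\eps$, and $\Delta$ does not depend on $M'$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Case Studies}\label{sec:cases}

\subsection{Weak Controllers from a Policy Class}\label{sec:class}

Let $\Pi$ be a finite class of deterministic policies. Suppose that for every weighting of the rounds some policy has weighted $\eps$-mistake rate at most $\delta$. This is the classical weak learning assumption.

Since $\deg P\le n$, copying the input $v$ of a simulated policy for $n+1$ rounds reproduces its error. Run an experts algorithm on the weighted mistakes of the policies, choosing one whose expected regret and expected number of switches are both $O(\sqrt{T\log|\Pi|})$ \cite{gvw}. The result is a weak controller with $S=O((n+1)\sqrt{T\log|\Pi|})$. If $\delta<\delta^\star$ and the environment is feasible, Theorem~\ref{thm:main} with $N=O(\log T)$ gives $O(\sqrt{T\log|\Pi|}\log T)$ mistakes at tolerance $\Gamma\eps$.

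Regret against $\mathrm{conv}(\Pi)$ does not give this. Let $e_t=u_t-r_t$, and let policy $i\in\{0,1,2\}$ overshoot by $1$ when $t\equiv i\pmod 3$ and be exact otherwise. Then $\delta=1/3$, while every convex combination errs by at least $1/3$ on a third of the rounds.

\subsection{Systems with Threshold One Half or Zero}

Suppose that the system has a single input or a single output. Then $\rho=1$ and $Q=q^{k_1}Q'$ with $Q'(0)\ne0$. The first nonzero effective input causes an error exactly $k_1$ rounds later, whatever follows, so $\kappa=1$. Likewise $\kappa=1$ when $D$ has full column rank, since the first nonzero input causes an error at once.

For these systems $\delta^\star$ is $1/2$ or $0$, according to the zeros. Under zero-order-hold sampling, the double integrator has its zero at $-1$, while the triple integrator has zeros at $-2\pm\sqrt3$ \cite{ahs}. Position tracking therefore has threshold $1/2$ for the first and $0$ for the second.

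\subsection{Every Rational Threshold Occurs}

Fix integers $1\le m\le\ell$. Consider the shift register with inputs $u^{(0)},\dots,u^{(m-1)}$ and errors
\[
e^{(j)}_{t+j}=f_t(j)-r^{(j)}_{t+j}\quad(j=1,\dots,\ell),\qquad f_t(X)=u^{(0)}_{t-1}+\sum_{i=1}^{m-1}u^{(i)}_tX^i .
\]
Its outputs are Shamir shares \cite{shamir} of the input $u^{(0)}$, released one per round. Up to delays in its rows and columns, $P$ is a Vandermonde matrix. So the system is weakly minimum phase.

Set $r=0$ and take a doomed prefix of length $\tau$. If $f_t\ne0$ for some $t\le\tau$, an error at a fixed time is certain. Otherwise $f_{\tau+1}(0)\ne0$. A continuation can then make $f_{\tau+1}$ vanish at any $m-1$ of the points $1,\dots,\ell$, and at no more. Choosing these points uniformly, with all later polynomials zero, is optimal. Hence
\[
\delta^\star=\frac{\ell-m+1}{2\ell},
\]
which takes every rational value in $(0,1/2]$.

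\subsection{The Inverted Pendulum}

Consider a nonlinear system $x_{t+1}=Ax_t+B\psi(x_t,u_t)+w_t$ with $e_t=Cx_t-r_t$. Suppose that each $\psi(x,\cdot)$ is a known bijection, and that $\|(x,\psi(x,u))\|$ is within constant factors of $\|(x,u)\|$. Treating $\psi$ as the input preserves all errors and changes efforts by a constant factor. So the threshold is that of the linear system.

An example is the inverted pendulum with step size $h$ and no torque clipping:
\[
A=\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}h^2\\h\end{pmatrix},\qquad C=(1\ \ 0),\qquad \psi(x,u)=u+g\sin x^{(1)} .
\]
The linear part has transfer function $h^2\lambda/(\lambda-1)^2$. Angle tracking therefore has threshold $1/2$, with no small-angle approximation.

\section{Conclusions}

For a linear system, the accuracy needed for boosting is determined by its zeros and by how thinly it lets a controller spread an unavoidable mistake. A vote reaches this threshold with an optimal order of weak controllers. When controllers are graded on whole runs, a causal median works on every linear system.

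Our results assume known dynamics, and the round-by-round results also assume a target that is feasible in hindsight. We have not optimized the constants $\Gamma$ and $29$, or settled the boundary case $\delta=\delta^\star$. The threshold of a general nonlinear system remains open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:N}}

\begin{proof}
Use the construction of Section~\ref{sec:lowA} with $L\ge\max\{1,n/\gamma\}$ and two changes. The side information reveals $\beta$ at the start of each block. The weak controller sets $\hat\beta\ne\beta$ with probability $\alpha=\delta/(\kappa+\gamma)$. By \eqref{eq:spread}, it errs in each round with probability at most $\alpha(\kappa+\gamma)=\delta$.

Condition on the randomness of the booster and on all earlier blocks. The booster's inputs through round $\tau$ of the current block are then a function of the $N$ guesses. Fix a value of these guesses. By the argument of Section~\ref{sec:lowA}, a run with $\beta=0$ and a run with $\beta=1$ cannot both avoid a $\Delta$-mistake in the block. So for one value of $\beta$, every run with these guesses makes such a mistake.

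Let $\pi_\beta$ be the law of the guesses given $\beta$. By the Cauchy--Schwarz inequality, the probability of a $\Delta$-mistake in the block is at least
\[
\frac12\sum\min\{\pi_0,\pi_1\}\ge\frac14\Big(\sum\sqrt{\pi_0\pi_1}\Big)^2=\frac14\big(4\alpha(1-\alpha)\big)^N .
\]
Here $4\alpha(1-\alpha)=1-x$ with $x=9\gamma^2/(\kappa+\gamma)^2\le1/9$. Finally, $1-x\ge e^{-9x/8}\ge e^{-11\gamma^2/\kappa^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:floor}}

\begin{proof}
Part (b) follows from Section~\ref{sec:lowB}, where $\Delta$ is a constant multiple of $e^{-c\lceil h/\delta\rceil}$.

For part (a), expand each $1/(q^{k_j}b_j)$ in powers of $q^{-1}$. This turns $\diag(1/(q^{k_j}b_j))U^+$ into a left inverse of $Q$ on bounded sequences. That is, there are $h\ge0$, $\mu\in(0,1)$ and matrices $W_l$ with $\|W_l\|\le c\mu^l$ such that every bounded $s$ satisfies
\begin{equation}\label{eq:two}
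s_t=\sum_{l\ge-h}W_l\,(Qs)_{t+l}.
\end{equation}

Take $\theta=2\delta$ and $k=L=\lfloor1/(10\delta)\rfloor$, with $\delta_0$ small enough that $L>h$. Run Algorithm~\ref{alg1} with two changes. The hindsight estimate is $\tilde s_t=\sum_{l=-h}^{L}W_ld_{t+l}$. The vote $\hat s_t$ is the coordinatewise median of $s^1_t,\dots,s^N_t$.

The sequences $s^*$ and $s^i$ are bounded by $M_1$, and we extend them by zero after time $T$. Let $\eps'=c(\eps+\mu^LM)$ with $c$ large. Applying \eqref{eq:two} to $s^*$ gives $\|\tilde s_t-s_t^*\|\le\eps'$ for $t\le T-L$.

Now let $t$ be calm. Applying \eqref{eq:two} to $s^i-s^*$ gives $\|s^i_t-s_t^*\|\le\eps'$ for every copy $i$ with no $\eps$-mistake in $[t-h,t+L]$. The other copies make up a fraction of at most $(L+h+1)\theta\le4L\delta<1/2$. So the median satisfies $\|\hat s_t-s^*_t\|\le\eps'$, and \eqref{eq:est} holds.

The proof of Lemma~\ref{lem:act} did not use the minimum phase property. It gives effort at most $\Gamma M$ and tolerance $c(L+1)^c(\eps+\mu^LM)$. For small $\delta_0$, this tolerance is at most $\Gamma\eps+e^{-c_1/\delta}M$. The exceptional rounds are counted as in the proof of Theorem~\ref{thm:main}(a), now with $\theta-\delta=\delta$.
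\end{proof}

\subsection{Proof of Theorem \ref{thm:median}}

\begin{proof}
The seminorm $|\xi|_t$ depends only on the first $t$ entries of $\xi$, so the algorithm is causal. It is non-decreasing in $t$, with $|\xi|_0=0$ and $|\xi|_T=\|G\xi\|$. Hence $\varrho^i_t$ and $\bar\varrho_t$ are non-decreasing. Each $\mathcal C_t$ is a strict majority. Since any two strict majorities intersect,
\begin{equation}\label{eq:rad}
|u^i-u^j|_t\le\varrho^i_t+\varrho^j_t .
\end{equation}

Let $\bar J=\med_iJ(u^i)$, and call $i$ good if $J(u^i)\le\bar J$. The good indices form a strict majority, and any two of them satisfy $|u^i-u^j|_T\le2\bar J$. So $\bar\varrho_T\le2\bar J$ and $R_T\le4\bar J$. Every member of $\mathcal C_T$ is within $R_T$ of a strict majority, and hence of a good index. By convexity, $J(\mu^T)\le\bar J+R_T$.

For $\tau>t$ we have $\xi^\tau_t=\mu^{\tau-1}_t-\mu^\tau_t$. Telescoping gives $u=\mu^T+\sum_{t\le T}\xi^t$, and so
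\[
J(u)\le\bar J+R_T+\sum_{t=1}^T|\mu^{t-1}-\mu^t|_{t-1}.
\]

Suppose that $R_t=R_{t-1}=R$. Then $\mathcal C_t\subseteq\mathcal C_{t-1}$, and by \eqref{eq:rad} the members of $\mathcal C_{t-1}$ are within $2R$ of one another in $|\cdot|_{t-1}$. Thus
\[
|\mu^{t-1}-\mu^t|_{t-1}\le2R\Big(1-\frac{|\mathcal C_t|}{|\mathcal C_{t-1}|}\Big)\le2R\ln\frac{|\mathcal C_{t-1}|}{|\mathcal C_t|}.
\]
For each value of $R$, these terms sum to at most $2R\ln2$.

Suppose instead that $R_t\ne R_{t-1}$. Then $R_t>2R_{t-1}$. By \eqref{eq:rad} and the monotonicity of $\varrho^j$,
\[
|\mu^{t-1}-\mu^t|_{t-1}\le R_{t-1}+R_t\le\tfrac32R_t .
\]

The distinct values of $R_t$ sum to at most $2R_T$. Altogether,
\[
J(u)\le\bar J+(4+4\ln2)R_T\le(17+16\ln2)\bar J\le29\bar J.\qedhere
\]
\end{proof}

\end{document}
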